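# Schwartz's Consistency Theorem under Conditional Merging

Claude

*Autonomous unpublished manuscript*

## Summary

SCHWARTZ's theorem on posterior consistency for independent, identically distributed observations is extended to models that need not be dominated and to priors that need not charge any Kullback–Leibler neighborhood of the true distribution. Her uniformly consistent test is retained. Her condition on the prior is replaced by *conditional merging*: given a small part of the sample, which may be selected after all the data have been seen, the predictive likelihood of the rest must not be exponentially smaller than its true likelihood. Without domination, the version of the posterior is required to obey Bayes's rule at every stage.

The new condition is strictly weaker than BARRON's merging. For a class of discrete distributions closed under reweighting finitely many atoms, it is necessary and sufficient for consistency throughout the class. As an application, every species sampling prior whose weight law has a Pitman–Yor component with positive discount is consistent at every discrete distribution.

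## 1. Introduction

In 1965 SCHWARTZ [19, Theorem 6.1] proved that the posterior probability of a set tends to zero almost surely under three hypotheses. The model has jointly measurable densities, the true distribution $P_0$ can be tested uniformly against the set, and the prior charges all Kullback–Leibler neighborhoods of $P_0$. The purpose of this paper is to obtain the same conclusion with the first hypothesis removed and the third weakened.

In 1988 BARRON [3] isolated the consequence of the third hypothesis that the proof uses: the marginal likelihood is not exponentially smaller than the true likelihood. This property is called merging. He also found the exact testing condition for exponential convergence. Much later work [2, 4, 10, 20, 21] concerns the testing hypothesis and keeps the Kullback–Leibler one. KLEIJN and ZHAO [14] allow other neighborhoods in return for conditions on likelihood ratios. KLEIJN [13], whose work is the closest to ours after BARRON's, generalizes merging to remote contiguity.

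There are two obstacles to comparing the true law of the sample with its marginal law in this way. First, in an infinite-dimensional space of densities, merging and remote contiguity at an exponential rate hold only on a meagre set, whatever the prior (section 3). Yet FREEDMAN [8] showed in 1963 that some priors on a countable space are consistent everywhere. Second, without domination the two laws may be singular. Then remote contiguity fails at every rate, and so does the absolute continuity assumed in [14].

We avoid both obstacles by making the comparison after conditioning on a small *training sample*. This may contain the observations that the prior predicts very badly, or the first occurrences of atoms whose positions the prior could not know. It enters only the hypothesis and the proof. The conclusion concerns the ordinary posterior, given all the data.

The condition is stated in section 4 and verified for three kinds of prior in section 5. The main result is theorem 6.1. Theorem 6.2 extends BARRON's theorem in the same way, and theorem 6.3 is a converse for discrete distributions. Theorems 6.4 and 6.5 treat species sampling priors and their kernel mixtures under conditions on the weights alone. Earlier results for species sampling priors, by JAMES [11], JANG, LEE and LEE [12] and DE BLASI, LIJOI and PRÜNSTER [7], proceed from the behavior of the predictive probabilities.

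Several ingredients are borrowed. Training samples are familiar from the theory of Bayes factors [5], and CHOI and RAMAMOORTHI [6] condition on an initial segment of the data to handle improper priors. The change of measure in lemma 6.1 is a conditional form of the one in [3, 13]. Summing over all small subsamples is the sample compression argument of LITTLESTONE and WARMUTH [15]. The counting of frequency profiles in section 5 follows [1, 16].

## 2. Assumptions and definitions

Let $\mathfrak X$ be a standard Borel space and $\Theta$ a measurable space, and let $\theta\mapsto P_\theta$ be a probability kernel from $\Theta$ to $\mathfrak X$. The observations $Z_1,Z_2,\dots$ are independent with law $P_0$, to which "a.s." refers. All sets are assumed measurable, and $\|P-P'\|=2\sup_E|P(E)-P'(E)|$.

A *sample* is a finite, possibly empty, sequence $x$ in $\mathfrak X$. Its length is $|x|$, and $(x,y)$ denotes concatenation. Put $[n]=\{1,\dots,n\}$, $Z_S=(Z_i)_{i\in S}$ and $Z^n=Z_{[n]}$. With $h(t)=-t\log t-(1-t)\log(1-t)$, the number of sets $S\subset[n]$ with $|S|\le tn$ is at most $e^{nh(t)}$ for $0<t\le 1/2$.

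If $P_0^n$ is singular to the marginal law of the sample, consistency depends on the version of the posterior. We admit the following versions.

**Definition 1.** *A posterior system consists of a set $\mathcal D$ of samples and a probability kernel $x\mapsto Q_x$ from $\mathcal D$ to $\Theta$, both invariant under permutations. Writing $M_x^l=\int P_\theta^l\,Q_x(d\theta)$, we require for every $x\in\mathcal D$ and $l\ge1$ that $M_x^l\{y:(x,y)\in\mathcal D\}=1$ and*

$$\int_A P_\theta^l(E)\,Q_x(d\theta)=\int_E Q_{(x,y)}(A)\,M_x^l(dy),\qquad A\subset\Theta,\quad E\subset\mathfrak X^l. \tag{1}$$

By iteration it suffices to check the case $l=1$. We write $Q_n=Q_{Z^n}$. When $Z^n\notin\mathcal D$ we set $Q_n(A)=1$ for all $A$. Thus $Q_n(A)\to0$ includes the assertion that the posterior is eventually defined.

Let $r(\cdot\mid x)$ be the density with respect to $P_0^l$ of the absolutely continuous part of $M_x^l$. Since the σ-field of $\mathfrak X$ is countably generated, $r$ can be chosen jointly measurable. We take $r(y\mid x)=0$ unless both $x$ and $(x,y)$ belong to $\mathcal D$. For a proper subset $S$ of $[n]$, put

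$$R_n(S)=r(Z_{[n]\setminus S}\mid Z_S).$$

By Fubini's theorem this is a.s. independent of the choice of $r$. For discrete $P_0$ we have $r(y\mid x)=M_x^l\{y\}/P_0^l\{y\}$ at the atoms $y$ of $P_0^l$.

In the *dominated case*, $P_0$ and the $P_\theta$ have densities $p_0$ and $p_\theta$ with respect to a σ-finite measure $\mu$, and $p_\theta(z)$ is jointly measurable. For a prior $\lambda$ let $m(x)=\int\prod_i p_\theta(x_i)\,\lambda(d\theta)$. Bayes's formula then defines a posterior system on $\mathcal D=\{0<m<\infty\}$, and

$$R_n(S)=\frac{m(Z^n)}{m(Z_S)\prod_{i\in[n]\setminus S}p_0(Z_i)}\qquad\text{a.s. on }\{Z_S\in\mathcal D\}. \tag{2}$$

**Definition 2.** *A set $A\subset\Theta$ is testable if there are tests $\varphi_n:\mathfrak X^n\to[0,1]$ with $P_0^n\varphi_n\to0$ and $\sup_{\theta\in A}P_\theta^n(1-\varphi_n)\to0$. A posterior system is norm consistent at $P_0$ if $Q_n\{\theta:\|P_\theta-P_0\|\ge\eta\}\to0$ a.s. for every $\eta>0$.*

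The complement of a weak neighborhood of $P_0$ is testable, by Chebyshev's inequality. If $P_0$ is discrete, so is the complement of a norm ball about $P_0$. Indeed,

$$\|P-P_0\|=2\sum_z(P_0\{z\}-P\{z\})^+,$$

so the frequencies of finitely many atoms provide a test.

## 3. The theorems of Schwartz and Barron

**Theorem 3.1** (SCHWARTZ): *In the dominated case, suppose that*

$$\lambda\{\theta:P_0\log(p_0/p_\theta)<\varepsilon\}>0\quad\text{for all }\varepsilon>0. \tag{3}$$

*Then*

$$\liminf_{n\to\infty} n^{-1}\log R_n(\emptyset)\ge0\quad\text{a.s.}, \tag{4}$$

*and $Q_n(A)\to0$ a.s. for every testable $A$.*

Property (4), which is merging, is obtained in formula (13) of [19]. The next statement is taken from [6, Theorem 3.11].

**Theorem 3.2** (BARRON): *In the dominated case, assume* (3). *Then $Q_n(A)\to0$ exponentially fast a.s. if and only if there are covers $A\subset A_n\cup D_n$ and tests $\varphi_n$ such that $\varphi_n(Z^n)=0$ eventually a.s., while $\lambda(D_n)$ and $\sup_{\theta\in A_n}P_\theta^n(1-\varphi_n)$ are exponentially small.*

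A category argument of the kind introduced by FREEDMAN [9] shows how restrictive (4) is.

**Theorem 3.3:** *Let $\mu$ be σ-finite, with infinitely many disjoint sets of positive measure. Let $\lambda$ be any prior and $M^n=\int P_\theta^n\,\lambda(d\theta)$. There are events $F_n$ with $M^n(F_n)\le e^{-n^2}$ such that $\limsup P^n(F_n)=1$ for all $P\ll\mu$ outside a set that is meagre for the norm.*

*Proof.* From the disjoint sets choose $B_n$ with $nM^1(B_n)\le e^{-n^2}$. Let $F_n$ be the event that at least one of $n$ observations falls in $B_n$. For each $N$, the set $\bigcup_{n\ge N}\{P:P(B_n)>n^{-1/2}\}$ is open. It is dense, because one may move mass $2n^{-1/2}$ to $B_n$ for a large $n$. Any $P$ in all these sets has $P^n(F_n)\ge1-e^{-\sqrt n}$ infinitely often. ∎

Since $P_0^n(F_n\cap\{R_n(\emptyset)\ge e^{-n}\})\le e^nM^n(F_n)$, merging fails at these distributions, even in probability. So does remote contiguity at any rate $e^{-cn}$, which requires that $M^n(F_n)=o(e^{-cn})$ imply $P_0^n(F_n)\to0$. Conditioning the prior on a fixed set of positive mass does not change this.

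## 4. Extension of merging to training samples

**Definition 3.** *A posterior system merges conditionally with $P_0$ if for every $\varepsilon\in(0,1/2]$, a.s. for all large $n$, there is a set $S\subset[n]$ such that*

$$|S|\le\varepsilon n,\qquad R_n(S)\ge e^{-\varepsilon n}. \tag{5}$$

The set $S$ may depend on $P_0$ and on all the observations. The choice $S=\emptyset$ shows that (4), and therefore (3), implies conditional merging.

The two lemmas of this section concern the dominated case. They give a criterion in which norm balls take the place of Kullback–Leibler neighborhoods. The marginal density of a second prior $\lambda'$ on $\mu$-densities is denoted by $m'$.

**Lemma 4.1:** *Let $0<\eta\le1/2$, and suppose $\lambda'$ gives mass $a>0$ to $W=\{\theta:\|P_\theta-P_0\|<\eta^2\}$. Then a.s. for all large $n$ there is $S\subset[n]$ with $|S|\le\eta n$ and*

$$m'(Z_{[n]\setminus S})\ge \frac a2\,e^{-nh(\eta)}(1-\eta)^n\prod_{i\in[n]\setminus S}p_0(Z_i).$$

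*Proof.* For $\theta\in W$, the set $B_\theta=\{p_\theta<(1-\eta)p_0\}$ satisfies $P_0(B_\theta)\le\|P_\theta-P_0\|/\eta<\eta$. Let $S_n(\theta)=\{i\le n:Z_i\in B_\theta\}$. The strong law, Fubini's theorem and dominated convergence give

$$\lambda'\{\theta\in W:|S_n(\theta)|\le\eta n\}\to a\quad\text{a.s.}$$

Hence eventually some $S$ with $|S|\le\eta n$ has $\lambda'\{\theta\in W:S_n(\theta)=S\}\ge\frac a2e^{-nh(\eta)}$. Restrict the integral defining $m'$ to these $\theta$. ∎

**Lemma 4.2:** *Let $\lambda$ be a prior and $\Lambda$ a family of priors. Suppose that*

(i) *every norm ball about $P_0$ has positive mass under some member of $\Lambda$;*

(ii) *for every $\varepsilon>0$ there is $\delta>0$ such that, for each $\lambda'\in\Lambda$ and all large $n$,*

$$m(x,y)\ge e^{-\varepsilon n}m(x)\,m'(y)\quad\text{whenever }|x|+|y|=n,\ |x|\le\delta n. \tag{6}$$

*Then the posterior of $\lambda$ merges conditionally with $P_0$.*

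*Proof.* Take $x$ empty in (6) and pass to marginals. This shows that an $M^k$-null set is $P_\theta^k$-null for $\lambda'$-almost all $\theta$, for each $\lambda'\in\Lambda$. By (i) it is $P_0^k$-null. Thus $0<m(Z_S)<\infty$ a.s. for every finite $S$.

Given $\varepsilon$, choose $\eta\le\min(\delta,\varepsilon,1/2)$ with $h(\eta)-\log(1-\eta)<\varepsilon$. By (i), lemma 4.1 applies to some $\lambda'\in\Lambda$. For the resulting sets $S$, formulas (2) and (6) give $R_n(S)\ge e^{-2\varepsilon n}$ eventually. ∎

Condition (ii) does not involve $P_0$.

## 5. Examples

**Example 1.** Let $\mathfrak X=\{1,2,\dots\}$ and put $v_j=p_\theta(j)/\sum_{i\ge j}p_\theta(i)$, the denominators being positive $\lambda$-a.s. The prior is tail-free in the sense of [8] if, for some $N$, the vector $(v_1,\dots,v_N)$ and the variables $v_{N+1},v_{N+2},\dots$ are independent. We show that such a prior merges conditionally with every $P_0$ in its support.

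Fix $J\ge N$ and $\eta>0$, and put $\tau=P_0\{z>J\}$ and $S=\{i\le n:Z_i>J\}$. The set

$$W=\{\theta:p_\theta(j)\ge e^{-\eta}p_0(j)\text{ for }j\le J,\ \ P_\theta\{z>J\}\ge\tau/2\}$$

is a neighborhood of $P_0$. The support assumption gives $\lambda(W)>0$, and also $m(Z_S)>0$ a.s.

The likelihood of $Z_S$ is $P_\theta\{z>J\}^{|S|}$ times a function of $(v_j)_{j>J}$. By independence the second factor cancels from $Q_{Z_S}(W)$. Therefore

$$R_n(S)\ge e^{-\eta n}Q_{Z_S}(W)\ge e^{-\eta n}\lambda(W)(\tau/2)^{|S|},$$

with $0^0=1$. Now $|S|/n\to\tau$, and (5) follows on taking $\eta$ small and $J$ large.

For a tail-free prior of full support, conditional merging thus holds everywhere. By theorem 3.3, merging holds only on a meagre set.

**Example 2.** A *weight law* $\rho$ is the law of a sequence $w_1\ge w_2\ge\dots\ge0$ with sum one. Let $\zeta_1,\zeta_2,\dots$ be independent with a nonatomic law $H$, and independent of $w$. The law of $\sum_jw_j\delta_{\zeta_j}$ is a *species sampling prior* [17]. Let $P_0$ be discrete, with ranked masses $p_1\ge p_2\ge\cdots$. Almost every draw from the prior is singular to $P_0$, and $M^n$ is singular to $P_0^n$.

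For a partition $\mathfrak a$ of an $n$-element set, with block sizes $n_1,\dots,n_K$, put

$$\pi_\rho(\mathfrak a)=\int\sum_{j_1,\dots,j_K\text{ distinct}}\ \prod_{k=1}^Kw_{j_k}^{n_k}\,\rho(dw). \tag{7}$$

This is the prior probability that the ties in a sample form the partition $\mathfrak a$. Let $N(\mathfrak a)$ count the partitions of the same set that have the same *profile*, meaning the same multiset of block sizes. Then

$$q_\rho(\mathfrak a)=N(\mathfrak a)\pi_\rho(\mathfrak a)\le1$$

is the prior probability of that profile. We write $\pi_\rho(x)$ and $q_\rho(x)$ when the partition is formed by the ties in a sample $x$.

We use the customary version of the posterior. Let $x$ have distinct values $x_1^*,\dots,x_K^*$ with multiplicities $n_1,\dots,n_K$. Define $\Gamma_x(A)$ by multiplying each summand in (7) by the probability that $\sum_jw_j\delta_{\zeta_j}\in A$, where now $\zeta_{j_k}=x_k^*$ and the remaining $\zeta_j$ are independent with law $H$. Set $\mathcal D=\{\pi_\rho>0\}$ and $Q_x=\Gamma_x/\pi_\rho(x)$.

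Splitting $P(E)=\sum_jw_j1_E(\zeta_j)$ according to whether $j$ is one of the $j_k$, we find

$$\int_AP(E)\,\Gamma_x(dP)=\sum_k1_E(x_k^*)\,\Gamma_{(x,x_k^*)}(A)+\int_E\Gamma_{(x,z)}(A)\,H(dz).$$

The case $A=\Theta$ identifies $M_x^1$, and the general case is then (1) for $l=1$. So this is a posterior system. Moreover, $M_x^l\{y\}=\pi_\rho(x,y)/\pi_\rho(x)$ if every value in $y$ occurs in $x$.

One counting inequality will be used twice. Let $\mathfrak a$ and $\mathfrak b$ partition complementary subsets of $[n]$, of sizes $k$ and $n-k$. Any partition with the profile of $\mathfrak a\cup\mathfrak b$ can be split into two with the profiles of $\mathfrak a$ and $\mathfrak b$. Hence $N(\mathfrak a\cup\mathfrak b)\le\binom nkN(\mathfrak a)N(\mathfrak b)$. Since $\pi\le1/N$ for every weight law,

$$\pi_\rho(\mathfrak a\cup\mathfrak b)\ge q_\rho(\mathfrak a\cup\mathfrak b)\binom nk^{-1}\pi_\rho(\mathfrak a)\,\pi_{\rho^*}(\mathfrak b)\quad\text{for every weight law }\rho^*. \tag{8}$$

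**Lemma 5.1:** *The species sampling posterior merges conditionally with a discrete $P_0$ if*

$$n^{-1}\log q_\rho(Z^n)\to0\quad\text{a.s.} \tag{9}$$

*Proof.* Let $F$ be a finite set of atoms of $P_0$, and put $\tau=1-P_0(F)$ and $T=\{i\le n:Z_i\notin F\}$. For large $n$, form $S$ by adding to $T$ the first occurrence of each point of $F$. Eventually $0<\pi_\rho(Z^n)\le\pi_\rho(Z_S)\le\pi_\rho(Z_T)$.

Apply (8) to the ties on $T$ and on its complement, with $\rho^*=\delta_p$. Here $\pi_{\rho^*}(\mathfrak b)\ge\prod_{i\notin T}P_0\{Z_i\}$, so

$$R_n(S)=\frac{\pi_\rho(Z^n)}{\pi_\rho(Z_S)\prod_{i\notin S}P_0\{Z_i\}}\ge q_\rho(Z^n)\binom n{|T|}^{-1}\prod_{z\in F}P_0\{z\}.$$

Thus $|S|/n\to\tau$ and $\liminf n^{-1}\log R_n(S)\ge-h(\tau)$ a.s. Finally, $\tau$ can be made arbitrarily small. ∎

Call $\rho$ *rich* if for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$, every partition $\mathfrak a$ of $[n]$ into at most $\delta n$ blocks has $q_\rho(\mathfrak a)\ge e^{-\varepsilon n}$.

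**Lemma 5.2:** *Condition* (9) *holds at every discrete $P_0$ if $\rho$ is rich. It holds at a given discrete $P_0$ if*

$$\rho\Big\{w:\sum_jp_j\log(p_j/w_j)<\varepsilon\Big\}>0\quad\text{for all }\varepsilon>0. \tag{10}$$

*Proof.* In the notation of the last proof, $Z^n$ has at most $|F|+|T|$ distinct values. Their number is therefore $o(n)$ a.s., which gives the first assertion.

For the second, let $Y_i$ be the rank of the atom $Z_i$, with equal masses ordered arbitrarily. Put $L_n=\int\prod_{i\le n}(w_{Y_i}/p_{Y_i})\,\rho(dw)$. By (4), $L_n\ge e^{-\varepsilon n}$ eventually a.s. The classical bound on the number of partitions of an integer shows that there are at most $e^{3\sqrt n}$ profiles. Consequently

$$\Pr\{L_n\ge e^{-\varepsilon n},\ q_\rho(Z^n)<e^{-2\varepsilon n}\}\le e^{\varepsilon n}E\big[L_n;\,q_\rho(Z^n)<e^{-2\varepsilon n}\big]\le e^{3\sqrt n-\varepsilon n}.$$

The Borel–Cantelli lemma completes the proof. ∎

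**Lemma 5.3:** *The following weight laws are rich:*

(i) *any mixture of Pitman–Yor laws, with discount $\sigma\in[0,1)$ and concentration $\alpha>-\sigma$, whose mixing distribution charges $\{\sigma>0\}$;*

(ii) *the law of the ranked, normalized points of a Poisson process on $(0,\infty)$ with intensity $\nu$, provided $\nu(1,\infty)<\infty$ and $\nu$ has on $(0,1]$ a density between two positive multiples of $s^{-1-\sigma}$, for some $0<\sigma<1$;*

(iii) *any weight law that is at least a positive multiple of a rich one.*

*Proof.* Assertion (iii) is immediate. Write $(a)_r=a(a+1)\cdots(a+r-1)$. We shall use

$$N(\mathfrak a)\ge\frac{n!}{K!\prod_kn_k!},\qquad\frac{(1-\sigma)_{r-1}}{r!}\ge\frac{1-\sigma}{r^2},\qquad\prod_kn_k\le(n/K)^K. \tag{11}$$

For (i), the Pitman–Yor partition probability [18] is

$$\pi(\mathfrak a)=\frac{\prod_{i=1}^{K-1}(\alpha+i\sigma)}{(\alpha+1)_{n-1}}\prod_k(1-\sigma)_{n_k-1}.$$

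Choose $c\in(0,1)$ and a positive integer $b$ such that the parameters with $\min(\sigma,1-\sigma,\alpha+\sigma)\ge c$ and $\alpha\le b$ have positive mixing probability. For these parameters, $\alpha+i\sigma\ge ci$ and $(\alpha+1)_{n-1}\le n!\,n^b$. By (11),

$$q(\mathfrak a)\ge n^{-b-1}(cK/n)^{2K}.$$

Integrating over these parameters proves (i), since $t\log t\to0$ as $t\to0$.

For (ii), put

$$\psi(u)=\int(1-e^{-us})\,\nu(ds),\qquad g_r(u)=\int\frac{(us)^re^{-us}}{r!}\,\nu(ds).$$

The Poisson–Kingman partition formula [18] reads

$$\pi(\mathfrak a)=\frac{\prod_kn_k!}{(n-1)!}\int_0^\infty e^{-\psi(u)}\prod_kg_{n_k}(u)\,\frac{du}u .$$

The upper bound on $\nu$ gives $\psi(u)\le Cu^\sigma$ for $u\ge1$. For $1\le r\le n\le u/2$, the lower bound gives

$$g_r(u)\ge\frac{c_1u^\sigma}{r!}\int_0^ut^{r-1-\sigma}e^{-t}\,dt\ge\frac{c_1u^\sigma\,\Gamma(r-\sigma)}{2\,r!}\ge\frac{c\,u^\sigma}{r^2}.$$

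The middle step is Markov's inequality for the gamma distribution, and the last uses (11).

Let $K\le\delta n$, and restrict the integral to $\delta n\le u^\sigma\le2\delta n$. On this range $u^{\sigma K}\ge K!$. Also $u\ge2n$ for large $n$, because $\sigma<1$. Hence

$$q(\mathfrak a)\ge e^{-2C\delta n}c^K(K/n)^{2K}$$

for large $n$, with $c$ and $C$ independent of $\delta$. This proves (ii). ∎

Case (ii) includes the normalized stable, inverse Gaussian and generalized gamma processes of positive index.

**Example 3.** Let $\kappa(z\mid u)$ be any jointly measurable family of $\mu$-densities, and let $H$ be any law for $u$. Let $\lambda$ be the law of $\sum_jw_j\kappa(\cdot\mid u_j)$, where $w$ has a rich law $\rho$ and the $u_j$ are independent with law $H$ and independent of $w$. Denote by $\mathcal K$ the support in $L_1(\mu)$ of the law of $\kappa(\cdot\mid u)$, and by $\mathcal M$ its closed convex hull. We claim that the posterior merges conditionally with every $P_0\in\mathcal M$.

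Let $\Lambda$ consist of the priors constructed in the same way from fixed finite weight vectors. Condition (i) of lemma 4.2 holds by the definition of $\mathcal M$. Expanding the product of the mixture densities gives

$$m(x)=\sum_{\mathfrak a}\pi_\rho(\mathfrak a)\prod_{B\in\mathfrak a}\int\prod_{i\in B}\kappa(x_i\mid u)\,H(du),$$

where $\mathfrak a$ runs over the partitions of the indices of $x$. For $\lambda'\in\Lambda$ with $J$ weights, the corresponding expansion of $m'(y)$ involves only partitions $\mathfrak b$ with at most $J$ blocks.

Given $\varepsilon$, take $\delta\le1/2$ as in the definition of richness, with $h(\delta)\le\varepsilon$. Suppose $|x|\le\delta n/2$ and $J\le\delta n/2$. In the expansion of $m(x,y)$, keep only the partitions $\mathfrak a\cup\mathfrak b$. They have at most $\delta n$ blocks, so (8) yields

$$m(x,y)\ge e^{-2\varepsilon n}m(x)\,m'(y)$$

for large $n$. This verifies condition (ii) of lemma 4.2 and proves the claim.

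## 6. Conditions for consistency of posterior distributions

We return to an arbitrary posterior system. Fix $A\subset\Theta$ and sets $E_n\subset\mathfrak X^n$, to be thought of as acceptance regions for $P_0$. Let $E_n(Z_S)$ be the section of $E_n$ obtained by fixing the coordinates in $S$ at their observed values. Define

$$\beta_n(S)=\int_AP_\theta^{\,n-|S|}\big(E_n(Z_S)\big)\,Q_{Z_S}(d\theta),$$

with $\beta_n(S)=0$ if $Z_S\notin\mathcal D$.

**Lemma 6.1:** *Let $c>0$ and $0<\varepsilon\le1/2$. Almost surely, for all large $n$, every $S\subset[n]$ with $|S|\le\varepsilon n$ and $\beta_n(S)\le e^{-cn}$ satisfies*

$$Q_n(A)\,R_n(S)\,1_{E_n}(Z^n)\le e^{n(h(\varepsilon)+\varepsilon-c)}.$$

*Proof.* First let $S$ be nonrandom, and put $l=n-|S|$. Given $Z_S=x\in\mathcal D$, the other observations have law $P_0^l$. By permutation invariance, the definition of $r$, and (1),

$$\begin{aligned}
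E\big[Q_n(A)R_n(S)1_{E_n}(Z^n)\mid Z_S=x\big]
&=\int_{E_n(x)}Q_{(x,y)}(A)\,r(y\mid x)\,P_0^l(dy)\\
&\le\int_{E_n(x)}Q_{(x,y)}(A)\,M_x^l(dy)=\beta_n(S).
\end{aligned}$$

For $x\notin\mathcal D$ the left side is zero. It follows that

$$U_n=\sum_{|S|\le\varepsilon n}Q_n(A)R_n(S)1_{E_n}(Z^n)\,1\{\beta_n(S)\le e^{-cn}\}$$

has expectation at most $e^{n(h(\varepsilon)-c)}$. Markov's inequality and the Borel–Cantelli lemma give $U_n\le e^{n(h(\varepsilon)+\varepsilon-c)}$ eventually a.s. The same bound then holds for each term. ∎

To state a rate of convergence, put

$$I(A)=\sup\Big\{\frac1kP_0^kf:\ k\ge1,\ f\text{ bounded and measurable on }\mathfrak X^k,\ \sup_{\theta\in A}P_\theta^ke^f\le1\Big\}.$$

**Theorem 6.1:** *Let a posterior system be given, dominated or not. Suppose that* (i) *$A$ is testable and* (ii) *the system merges conditionally with $P_0$. Then $I(A)>0$ and*

$$\limsup_{n\to\infty}\frac1n\log Q_n(A)\le-I(A)\quad\text{a.s.}$$

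*In particular, $Q_n(A)\to0$ exponentially fast a.s.*

*Proof.* Choose $k$ with $P_0^k\varphi_k\le1/4$ and $P_\theta^k\varphi_k\ge1/2$ on $A$. Put $u=(1-2\varphi_k)/4$ and $f=\log(1+u)$. Then $P_\theta^ke^f\le1$ on $A$. Since $|u|\le1/4$, we have $P_0^kf\ge P_0^k(u-u^2)\ge1/16$. Thus $I(A)>0$.

Now take any admissible pair $(k,f)$ and numbers $0<c<c'<P_0^kf/k$. Divide the first $k\lfloor n/k\rfloor$ coordinates into consecutive blocks of length $k$. Let $E_n$ be the set on which the sum of $f$ over these blocks is at least $c'n$. By the strong law, $Z^n\in E_n$ eventually a.s.

Let $\varepsilon\le1/2$ be so small that $\varepsilon\sup|f|\le c'-c$, and let $|S|\le\varepsilon n$. The blocks that meet $S$ contribute at most $(c'-c)n$ to the sum. So on any section $E_n(x)$, the remaining blocks contribute at least $cn$. For $\theta\in A$ these blocks are independent, and each has $P_\theta^ke^f\le1$. Markov's inequality gives

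$$P_\theta^{\,n-|S|}(E_n(x))\le e^{-cn}.$$

Therefore $\beta_n(S)\le e^{-cn}$ for every such $S$, whatever $Q_{Z_S}$ may be.

Lemma 6.1 applies to all these sets simultaneously, and so to the one supplied by (5). We obtain $Q_n(A)\le e^{n(h(\varepsilon)+2\varepsilon-c)}$ eventually a.s. Let $\varepsilon\downarrow0$ and then $c\uparrow I(A)$, along sequences. ∎

This contains the consistency assertion of theorem 3.1. The exponent cannot be increased in general. For a single alternative $P_1$, the variational formula for relative entropy shows that $I(A)$ is the Kullback–Leibler divergence $P_0\log(p_0/p_1)$. This is the exact exponent for a prior carried by $P_0$ and $P_1$ and charging both.

The uniform test can be relaxed as in BARRON's theorem.

**Theorem 6.2:** *Let $c>0$, and suppose $Z^n\in E_n$ eventually a.s. If definition 3 holds with sets $S$ that also satisfy $\beta_n(S)\le e^{-cn}$, then $\limsup n^{-1}\log Q_n(A)\le-c$ a.s.*

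*Conversely, if $Q_n(A)\le e^{-cn}$ eventually a.s., then there are sets $E_n$, eventually containing $Z^n$ a.s., for which $\beta_n(S)\le e^{-cn}$ for all proper subsets $S$ of $[n]$.*

*Proof.* The first part follows from lemma 6.1 as in the last paragraph of the preceding proof. For the second, take $E_n=\{z\in\mathcal D\cap\mathfrak X^n:Q_z(A)\le e^{-cn}\}$ and use (1). ∎

The sufficiency part of theorem 3.2 is the case $S=\emptyset$, $E_n=\{\varphi_n=0\}$. For then

$$\beta_n(\emptyset)\le\lambda(D_n)+\sup_{\theta\in A_n}P_\theta^n(1-\varphi_n).$$

We next show that, on suitable classes of discrete distributions, every consistent posterior system satisfies the hypothesis of theorem 6.1.

**Theorem 6.3:** *Let $\mathcal C$ be a class of discrete distributions that is closed under multiplying finitely many masses by a common factor $t\in(0,1)$ and renormalizing. A posterior system is norm consistent at every member of $\mathcal C$ if and only if it merges conditionally with every member of $\mathcal C$.*

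*Proof.* Sufficiency follows from theorem 6.1 and the remark after definition 2.

For necessity, fix $P_0\in\mathcal C$ and a small $t>0$. Choose a finite set $F$ of atoms with $\tau=1-P_0(F)\le t^2$. Using independent auxiliary randomization, retain each observation in $F$ with probability $t$, and retain every other observation. Let $S$ be the set of retained indices in $[n]$. Then

$$|S|/n\to a=t(1-\tau)+\tau\le t(1+t)\quad\text{a.s.}$$

The retained observations form an independent sequence with a common law $P'\in\mathcal C$. For $z\in F$,

$$P'\{z\}=tP_0\{z\}/a>e^{-2t}P_0\{z\}.$$

Thus $W=\{\theta:P_\theta\{z\}\ge e^{-2t}P_0\{z\}\text{ for }z\in F\}$ contains all $\theta$ for which $P_\theta$ lies in some norm ball about $P'$. By consistency at $P'$, eventually $Z_S\in\mathcal D$ and $Q_{Z_S}(W)\ge1/2$.

All the discarded observations lie in $F$, so $R_n(S)\ge\frac12e^{-2tn}$. This gives (5) with $\varepsilon=3t$ for large $n$. The existence of a set satisfying (5) does not depend on the auxiliary randomization, and the theorem follows. ∎

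Example 1 and theorem 6.1 recover FREEDMAN's theorem on tail-free priors. The other two examples give the following results.

**Theorem 6.4:** *Let $P_0$ be discrete, $H$ nonatomic and $\rho$ a weight law. For the posteriors of example 2, the following are equivalent:*

(i) *$n^{-1}\log q_\rho(Z^n)\to0$ a.s.;*

(ii) *every species sampling prior whose weight law is at least a positive multiple of $\rho$ is norm consistent at $P_0$.*

*When they hold, the convergence in* (ii) *is exponentially fast. They hold under* (10). *They hold at every discrete $P_0$ if $\rho$ is rich, in particular for the laws in lemma 5.3.*

*Proof.* If $\rho'\ge a\rho$ with $a>0$, then $q_{\rho'}\ge aq_\rho$. Hence (i) implies (ii), at an exponential rate, by lemma 5.1 and theorem 6.1. The last assertions follow from lemmas 5.2 and 5.3.

Suppose (i) fails. Then for some $\gamma>0$, with positive probability, $q_\rho(Z^n)\le e^{-\gamma n}$ infinitely often. Choose $0<\eta<p_1/2$ with $-\log(1-\eta)<\gamma/2$. Let $w'$ be the decreasing rearrangement of $\eta,(1-\eta)p_1,(1-\eta)p_2,\dots$. Lemma 5.2, applied to $\delta_p$, gives

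$$q_{\delta_{w'}}(Z^n)\ge(1-\eta)^nq_{\delta_p}(Z^n)\ge e^{-\gamma n/2}$$

eventually a.s.

Under the weight law $\frac12(\rho+\delta_{w'})$, the distributions with ranked masses $w'$ have posterior probability at least

$$\frac{q_{\delta_{w'}}(Z^n)}{q_\rho(Z^n)+q_{\delta_{w'}}(Z^n)}.$$

With positive probability this has upper limit one. But the largest mass of such a distribution is $(1-\eta)p_1$, so its distance from $P_0$ is at least $2\eta p_1$. Thus (ii) fails. ∎

Positive discount matters here. For the weight law of a Dirichlet process, the Ewens formula gives $q_\rho(Z^n)\le C^n/s_n!$, where $s_n$ counts the values seen exactly once. Take $p_j$ proportional to $j^{-1}(\log(j+1))^{-3/2}$. Then for large $n$,

$$Es_n\ge e^{-1}n\sum_{j>n}p_j\ge cn/\sqrt{\log n}.$$

The bounded differences inequality gives $s_n\ge Es_n/2$ eventually a.s., so (i) fails. A Dirichlet component in the weight law therefore does not guarantee consistency at this $P_0$, while a Pitman–Yor component of positive discount does.

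**Theorem 6.5:** *Consider the mixture prior of example 3, with a rich weight law and an arbitrary kernel and base measure. If $P_0\in\mathcal M$, then $Q_n(A)\to0$ exponentially fast a.s. for every testable $A$. In particular, the posterior concentrates on every weak neighborhood of $P_0$.*

*Proof.* Combine example 3 with theorem 6.1. ∎

For normal kernels on the line, with $H$ of full support on the means and variances, $\mathcal M$ consists of all densities. The theorem then needs no entropy, moment or smoothness assumption on $P_0$. By theorem 3.3, hypotheses (3) and (4) cover only a meagre set of these densities.

Two limitations remain. The necessity of conditional merging has been proved only for classes of discrete distributions. Also, the condition does not explain every instance of weak consistency: it fails for a Dirichlet process at a nonatomic $P_0$, where the predictive probability of seeing no ties decreases faster than exponentially.
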